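# Optimal Approximate Solution of the Equation $AXB=C$ over Symmetric Tensors and Its Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We replace the unknown in $AXB=C$ by a symmetric tensor of order $d=a+b$, with $A$ acting on $a$ modes and $B^T$ on $b\ge a$ modes. The least-squares solution nearest to a given tensor can still be obtained from one generalized SVD and one canonical correlation decomposition. We then study the singular values of the equation when the nonzero singular values of $A$ and $B$ equal one. For distinct positive canonical correlations $\mu_i$, their squares are values of Heine–Stieltjes polynomials, up to a binomial factor. Under a rank condition, the smallest nonzero singular value is comparable to $(1-\mu_*^2)^{a/2}$, with constants depending only on $d$. Here $\mu_*$ is the second largest correlation, or the largest one below 1 if 1 is repeated. If also $a=b$ and $\mu_*>0$, the condition number is $((1+\mu_1)/\rho)^{d/2}e^{O(\sqrt d)}$ for fixed $\mu_1,\mu_*$, where $\rho>0$ solves $\rho^2+(\mu_1-\mu_*)\rho=(1+\mu_1)(1-\mu_*)$.

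*Mathematics subject classification:* 15A24, 15A69, 65F20, 65F35.

*Key words:* Symmetric tensor, Least-squares solution, Generalized singular value decomposition, Canonical correlation decomposition, Condition number.

## 1. Introduction

Let $S^d(R^n)$ be the space of real symmetric tensors of order $d$ and dimension $n$, with the Frobenius norm $\|\cdot\|$. Fix integers $1\le a\le b$ and put $d=a+b$. For nonzero $A\in R^{m\times n}$ and $B\in R^{n\times p}$, define
$$\mathcal L\mathcal X=\big(A^{\otimes a}\otimes(B^T)^{\otimes b}\big)\mathcal X,\qquad \mathcal X\in S^d(R^n).$$
We study the following problem.

**Problem 1.1.** *Given $\mathcal C\in(R^m)^{\otimes a}\otimes(R^p)^{\otimes b}$ and $\mathcal X^*\in S^d(R^n)$, let $S_E$ be the set of minimizers of $\|\mathcal L\mathcal X-\mathcal C\|$ over $S^d(R^n)$. Find $\widehat{\mathcal X}\in S_E$ nearest to $\mathcal X^*$.*

For example, if $\mathcal X$ is a cumulant tensor of a random vector $z$, then $\mathcal L\mathcal X$ is a cross-cumulant of $Az$ and $B^Tz$. Problem 1.1 then corrects an estimate $\mathcal X^*$ using measured cross-cumulants.

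For $a=b=1$ we have $\mathcal LX=AXB$. Chu [3] treated the consistent equation, and Wang and Chang [11] found the least-squares symmetric solutions by the generalized singular value decomposition (GSVD); see also Li and Lim [6]. Yuan [13] applied the canonical correlation decomposition (CCD) to the consistent equation. Liao and Lei [7] solved the matrix case of Problem 1.1 by using the two decompositions in succession. For tensors, the closest result we know is the least-change secant update of Welzel and Hauser [12], which covers the consistent case with $a=1$, $A$ a single row and $B$ the identity.

The CCD step in [7] divides entry by entry by the numbers $1-\mu_i^2\mu_j^2$, where $\mu_1\ge\mu_2\ge\cdots$ are the canonical correlations of $(A^T,B)$. We ask whether the same two decompositions suffice at every order, what replaces these numbers, and how small the replacements can be.

The two decompositions do suffice, but the CCD step now splits into blocks of size at most $\binom da$. Our main observation is that each block belongs to a commuting one-parameter family satisfying a second-order differential equation. This equation describes the spectrum. For $a=b$, it also gives the exact exponential growth rate of the condition number, under the assumptions of Theorem 4.2. The rate depends on only two of the correlations.

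The differential equation is of the kind known from the Bethe ansatz for the Gaudin model [4, 9], and our family plays the role of Baxter's $Q$-operator [1, 2]. We claim no novelty for those ideas. To our knowledge, their connection with Problem 1.1 and the resulting estimates are new.

Section 2 contains notation and lemmas. Section 3 solves Problem 1.1 and describes the singular values. Section 4 treats conditioning, and Section 5 gives an algorithm and an example.

## 2. Notations and Lemmas

We write $\mathrm{Sym}$ for the average over all permutations of the modes, and a superscript $+$ for the Moore–Penrose inverse. The condition number $\operatorname{cond}$ is the ratio of the largest to the smallest nonzero singular value.

The GSVD of $(A,B^T)$ [8] provides a basis $\eta_1,\dots,\eta_n$ of $R^n$ such that the vectors $A\eta_i$ are mutually orthogonal, and so are the vectors $B^T\eta_i$. Some of these vectors may vanish.

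Let $g=\operatorname{rank}A$ and $h=\operatorname{rank}B$. The CCD of $(A^T,B)$ [5] provides orthonormal bases $U=(u_1,\dots,u_g)$ and $V=(v_1,\dots,v_h)$ of the ranges of $A^T$ and $B$, with
$$u_i^Tv_j=\mu_i\delta_{ij},\qquad 1\ge\mu_1\ge\mu_2\ge\cdots\ge0.$$
We set $\mu_i=0$ for $i>\min(g,h)$. Let $\mathcal L_0$ be the map $(U^T)^{\otimes a}\otimes(V^T)^{\otimes b}$ from $S^d(R^n)$ to $\mathbb Y=S^a(R^g)\otimes S^b(R^h)$. Then
$$\mathcal L=\big((AU)^{\otimes a}\otimes(B^TV)^{\otimes b}\big)\mathcal L_0,\qquad \mathcal L_0^*\mathcal Y=\mathrm{Sym}\big((U^{\otimes a}\otimes V^{\otimes b})\mathcal Y\big).\tag{2.1}$$
The first factor of $\mathcal L$ is injective. It is an isometry when the nonzero singular values of $A$ and $B$ equal one. Put
$$\mathcal G=\binom da\mathcal L_0\mathcal L_0^*.$$

The letters $I,J$ denote subsets of $[d]=\{1,\dots,d\}$ with $a$ elements. For $\nu\in R^d$, define a symmetric matrix acting on functions of such subsets by
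$$G(\nu)_{IJ}=\prod_{k\in I\triangle J}\nu_k,$$
where $\triangle$ is the symmetric difference.

Let $\mathbf i=(i_1\le\dots\le i_d)$ be a sequence of indices at most $\max(g,h)$. For $\mathcal Y\in\mathbb Y$, let $\mathcal Y_{\mathbf i}(I)$ be the entry whose first $a$ indices are $(i_k)_{k\in I}$ and whose last $b$ indices are $(i_k)_{k\notin I}$. Set it to zero if an index is out of range. Let $\mathcal F_{\mathbf i}$ be the space of functions that vanish on these out-of-range subsets and are invariant under the permutations of $[d]$ preserving $\mathbf i$.

**Lemma 2.1.** *The map $\mathcal Y\mapsto(\mathcal Y_{\mathbf i})$ identifies $\mathbb Y$ with the orthogonal sum of the spaces $\mathcal F_{\mathbf i}$, up to a positive scale factor on each summand. The operator $\mathcal G$ acts on $\mathcal F_{\mathbf i}$ as $G(\mu_{i_1},\dots,\mu_{i_d})$.*

*Proof.* Group the entries of $\mathcal Y$ by their multiset of indices. If $\mathbf i$ has $N_{\mathbf i}$ distinct orderings, the squares of the entries in its group sum to $N_{\mathbf i}\binom da^{-1}\|\mathcal Y_{\mathbf i}\|^2$. Each element of $\mathcal F_{\mathbf i}$ specifies that group uniquely. This proves the first assertion.

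Fix an $I$ that is in range. Put $w_k=u_{i_k}$ for $k\in I$ and $w_k=v_{i_k}$ otherwise. By (2.1) and the partial symmetry of $\mathcal Y$,
$$(\mathcal G\mathcal Y)_{\mathbf i}(I)=\sum_J\Big\langle\mathcal Y,\ \bigotimes_{k\in J}U^Tw_k\otimes\bigotimes_{k\notin J}V^Tw_k\Big\rangle .$$
The factor belonging to $k$ is the unit vector $e_{i_k}$ if $k\notin I\triangle J$, and $\mu_{i_k}e_{i_k}$ otherwise. This gives the stated matrix. Its entries joining in-range and out-of-range subsets vanish, because $\mu_i=0$ for $i>\min(g,h)$. □

For $\nu\in[0,1]^d$, put $G_w=G(\sqrt w\,\nu)$. This is a polynomial in $w$ of degree at most $a$, and $G_0$ is the identity. For $0<w<1$, write
$$\vartheta=w\frac{d}{dw},\qquad t_k=\sqrt w\,\nu_k,\qquad \xi_k=\frac{t_k^2}{1-t_k^2},\qquad c_k=\frac{t_k}{1-t_k^2}.$$
Direct computation gives
$$\vartheta\xi_k=c_k^2=\xi_k+\xi_k^2,\qquad \vartheta c_k=c_k(\xi_k+\tfrac12),\qquad \xi_k\le c_k\le\xi_k+\tfrac12.\tag{2.2}$$
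Let $\alpha$ and $\beta$ be multiplication by $\sum_{k\in I}\xi_k$ and $\sum_{l\notin I}\xi_l$, respectively, and let
$$(Tf)(I)=\sum_{k\in I,\ l\notin I}c_kc_l\,f(I-k+l).$$

**Lemma 2.2.** *The matrices $G_w$ commute with one another, and*
$$\vartheta^2G_w+\Big(\sum_k\xi_k\Big)\vartheta G_w=(T-\alpha\beta)G_w.\tag{2.3}$$

*Proof.* The $(I,J)$ entry of $G(s\nu)G(s'\nu)$ is the coefficient of $\zeta^a$ in
$$\prod_{k\in I\cap J}(\zeta+ss'\nu_k^2)\prod_{k\notin I\cup J}(1+\zeta ss'\nu_k^2)\prod_{k\in I\setminus J}\nu_k(\zeta s'+s)\prod_{k\in J\setminus I}\nu_k(\zeta s+s').$$
Since $|I\setminus J|=|J\setminus I|$, this is symmetric in $s,s'$. Hence the matrices commute.

For (2.3), we may assume by continuity that all $\nu_k>0$. Put $q=|I\setminus J|$. Changing the membership of $k$ in $I$ multiplies $(G_w)_{IJ}$ by $t_k^{-1}$ if $k\in I\triangle J$, and by $t_k$ otherwise. As $c_kt_k=\xi_k$ and $c_k/t_k=\xi_k+1$, we obtain
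$$(TG_w)_{IJ}=(\alpha(I)+q)(\beta(I)+q)(G_w)_{IJ}.$$
Since $\vartheta(G_w)_{IJ}=q(G_w)_{IJ}$, this is (2.3). □

For any $K\subset[d]$, put $\hat f(K)=\sum_{I\supset K}f(I)\prod_{k\in I\setminus K}\nu_k$. Expanding $\prod_{k\in I\cap J}\big((1-\nu_k^2)+\nu_k^2\big)=1$ gives
$$\langle f,G(\nu)f\rangle=\sum_{|K|\le a}\hat f(K)^2\prod_{k\in K}(1-\nu_k^2).\tag{2.4}$$

For $\Omega\subset[d]$, let $\mathcal F^\Omega$ be the space of functions invariant under permutations of $\Omega$. Define $\Lambda(x,y)$ as the minimum of $\langle f,G(\nu)f\rangle$ over all $\Omega$ and all unit vectors $f\in\mathcal F^\Omega$, where $\nu_k=x$ on $\Omega$ and $\nu_k=y$ off $\Omega$.

**Lemma 2.3.** *Let $x,y\in[0,1]$. If $\nu_k=x$ on $\Omega$ and $0\le\nu_k\le y$ off $\Omega$, then $\langle f,G(\nu)f\rangle\ge\Lambda(x,y)\|f\|^2$ for all $f\in\mathcal F^\Omega$. Moreover,*
$$\Lambda(x,y)\ge3^{-d}(1-y^2)^a.$$

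*Proof.* The matrix $G(\nu)$ is affine in each $\nu_k$. It is therefore a convex combination of matrices with $\nu_k=\pm y$ off $\Omega$. Changing the sign of $\nu_k$ amounts to conjugation by the diagonal matrix with entries $(-1)^{|I\cap\{k\}|}$, which preserves $\mathcal F^\Omega$ when $k\notin\Omega$. This proves the first assertion.

Likewise, $G(\nu)$ is a convex combination of matrices with $\nu_k=1$ on some $\Omega'\subset\Omega$ and $\nu_k=0$ on $\Omega\setminus\Omega'$. Since $\mathcal F^\Omega\subset\mathcal F^{\Omega'}$, the first assertion gives $\Lambda(x,y)\ge\Lambda(1,y)$.

Now take $\nu_k=1$ on $\Omega$, $\nu_k=y$ off $\Omega$, and $f\in\mathcal F^\Omega$. For $K\subset[d]\setminus\Omega$, put $\tilde f(K)=\sum_{I\setminus\Omega=K}f(I)$. The terms of each sum are equal, so $\|\tilde f\|\ge\|f\|$. On subsets of $[d]\setminus\Omega$ we have
$$\hat f=\begin{pmatrix}1&y\\0&1\end{pmatrix}^{\otimes(d-|\Omega|)}\tilde f .$$
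The inverse of the $2\times2$ factor has squared norm at most $3$. Thus $\sum_{K\cap\Omega=\emptyset}\hat f(K)^2\ge3^{-d}\|f\|^2$, and (2.4) completes the proof. □

## 3. The Solution of Problem 1.1

We first follow the two-step plan of [7]. For $1\le i_1\le\dots\le i_d\le n$, put $\mathcal E_{\mathbf i}=\mathrm{Sym}(\eta_{i_1}\otimes\dots\otimes\eta_{i_d})$.

**Theorem 3.1.** *The tensor*
$$\mathcal X_0=\sum_{\mathcal L\mathcal E_{\mathbf i}\ne0}\frac{\langle\mathcal C,\mathcal L\mathcal E_{\mathbf i}\rangle}{\|\mathcal L\mathcal E_{\mathbf i}\|^2}\,\mathcal E_{\mathbf i}\tag{3.1}$$
*belongs to $S_E$. With $\mathcal D=\mathcal L_0(\mathcal X_0-\mathcal X^*)$, the unique solution of Problem 1.1 is*
$$\widehat{\mathcal X}=\mathcal X^*+\binom da\mathcal L_0^*\mathcal Y,\qquad \mathcal Y_{\mathbf i}=G(\mu_{i_1},\dots,\mu_{i_d})^+\mathcal D_{\mathbf i}.\tag{3.2}$$

*Proof.* The $\mathcal E_{\mathbf i}$ form a basis of $S^d(R^n)$. Each $\mathcal L\mathcal E_{\mathbf i}$ is a combination of tensor products of vectors $A\eta_i$ and $B^T\eta_i$. Two such products are orthogonal if their indices differ in some position. Hence the $\mathcal L\mathcal E_{\mathbf i}$ are mutually orthogonal, and $\mathcal L\mathcal X_0$ is the orthogonal projection of $\mathcal C$ onto the range of $\mathcal L$.

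By (2.1), $S_E=\mathcal X_0+\ker\mathcal L_0$. Its point nearest to $\mathcal X^*$ is $\mathcal X^*+\mathcal L_0^*(\mathcal L_0\mathcal L_0^*)^+\mathcal D$. Lemma 2.1 now gives (3.2). □

A *Heine–Stieltjes polynomial* is a polynomial solution of an equation $P_2R''+P_1R'+P_0R=0$ whose polynomial coefficients satisfy $\deg P_2>\deg P_1$ and $\deg P_2>\deg P_0+1$; see [10, §6.8]. These polynomials describe the blocks in (3.2).

**Theorem 3.2.** *Fix $\mathbf i$ and put $\nu_k=\mu_{i_k}$. The space $\mathcal F_{\mathbf i}$ has an orthonormal basis of vectors $f$, independent of $w$, with*
$$G_wf=R_f(w)f,\qquad \deg R_f\le a,\qquad R_f(0)=1.$$
*As $\mathbf i$ and $f$ vary, the nonzero singular values of $\mathcal L_0$ are the nonzero numbers $\big(R_f(1)/\binom da\big)^{1/2}$.*

*Suppose that the index $i$ occurs $d_i$ times in $\mathbf i$, and that the numbers $z_i=\mu_i^2$ with $d_i>0$ are positive and distinct. Then $R=R_f$ is a Heine–Stieltjes polynomial:*
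$$(wR')'=\sum_{i:\,d_i>0}\frac{z_i}{1-z_iw}\,(\kappa_iR-d_iwR'),\qquad\sum_i\kappa_i=ab.\tag{3.3}$$
*The $\kappa_i$ are the eigenvalues on $f$ of the matrices $K_i$ in (3.4) below. They determine $R_f$.*

*Proof.* The symmetric matrices $G_w$ commute and preserve $\mathcal F_{\mathbf i}$. The first part therefore follows from Lemma 2.1.

For the second part, consider the terms of
$$((T-\alpha\beta)f)(I)=\sum_{k\in I,\ l\notin I}\big(c_kc_lf(I-k+l)-\xi_k\xi_lf(I)\big).$$
If $i_k=i_l$, then $f(I-k+l)=f(I)$, and by (2.2) the term is $\xi_kf(I)$. If $i_k=i\ne j=i_l$, we use
$$c_kc_l=\mu_i\mu_j\frac{\xi_k-\xi_l}{z_i-z_j},\qquad-\xi_k\xi_l=\frac{z_i\xi_l-z_j\xi_k}{z_i-z_j}.$$
In both cases the coefficients of the $\xi$'s sum to $f(I)$, and there are $ab$ terms. Hence, on $\mathcal F_{\mathbf i}$,
$$T-\alpha\beta=\sum_i\frac{z_iw}{1-z_iw}K_i,\tag{3.4}$$
where the $K_i$ are independent of $w$ and sum to $ab$ times the identity.

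Apply (2.3) to $f$. For small $w$ we have $R_f(w)\neq0$, so $f$ is an eigenvector of (3.4). The scalar coefficients in (3.4) are linearly independent functions of $w$. Thus $K_if=\kappa_if$, and (2.3) becomes (3.3). Finally, comparison of powers of $w$ in (3.3) determines the coefficients of $R_f$ recursively. □

**Remark 3.1.** For $a=b=1$ and $\mathbf i=(i,j)$ with $i<j\le\min(g,h)$, the polynomials are $1\pm\mu_i\mu_jw$. Their product at $w=1$ is the denominator in [7, Lemma 2.3]. In general, (3.3) is hypergeometric when $\mathbf i$ contains one index, and is Heun's equation when it contains two.

## 4. The Conditioning of Problem 1.1

Since $\widehat{\mathcal X}=\mathcal X^*+\mathcal L^+(\mathcal C-\mathcal L\mathcal X^*)$, the sensitivity of the solution to $\mathcal C$ is $\|\mathcal L^+\|_2$. By (2.1), each singular value of $\mathcal L$ is the corresponding one of $\mathcal L_0$ times a factor between $\|A^+\|_2^{-a}\|B^+\|_2^{-b}$ and $\|A\|_2^a\|B\|_2^b$. We therefore study $\mathcal L_0$.

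Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest nonzero and the largest eigenvalue of $\mathcal G$. Let $r$ be the number of correlations equal to $1$, and put
$$\ell=\max(2,r+1),\qquad\mu_*=\mu_\ell<1.$$

**Theorem 4.1.** *If $\ell\le\min(g,h)$, then*
$$3^{-d}(1-\mu_*^2)^a\le\Lambda(\mu_1,\mu_*)\le\lambda_{\min}\le(1-\mu_*^2)^a,\qquad\lambda_{\max}=\sum_{k=0}^a\binom ak\binom bk\mu_1^{2k}.$$

*Proof.* Fix $\mathbf i$ and let $\Omega=\{k:i_k<\ell\}$. Then $\nu_k=\mu_1$ on $\Omega$ and $\nu_k\le\mu_*$ off $\Omega$. Every eigenvector in $\mathcal F_{\mathbf i}$ with nonzero eigenvalue lies in $\mathcal F^\Omega$. For $\ell=2$ this holds by definition. For $\ell>2$ we have $\nu_k=1$ on $\Omega$, so the whole range of $G(\nu)$ lies in $\mathcal F^\Omega$. Lemma 2.3 gives the lower bounds.

For the upper bound, let $\mathbf i$ consist of $a$ copies of $1$ and $b$ copies of $\ell$. Then $\dim\mathcal F_{\mathbf i}=a+1$, and $G(\nu)$ is positive definite on $\mathcal F_{\mathbf i}$ by Lemma 2.3. By symmetry, the conditions $\hat f(K)=0$ for $|K|=a-1$ amount to $a$ equations. They therefore have a solution $f\ne0$. The identity
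$$\sum_{k\notin K}\nu_k\hat f(K+k)=(a-|K|)\hat f(K)$$
shows that $\hat f(K)=0$ for all $|K|<a$. Now (2.4) gives $\langle f,G(\nu)f\rangle\le(1-\mu_*^2)^a\|f\|^2$.

Finally, every block has nonnegative entries and row sums at most $\sum_k\binom ak\binom bk\mu_1^{2k}$. The constant function for $\mathbf i=(1,\dots,1)$ attains this value. □

Thus a single small principal angle does not cause ill-conditioning at any fixed order. The lower and upper bounds differ by a factor exponential in $d$. For $a=b$, the next theorem finds the exact exponential rate.

**Theorem 4.2.** *Let $a=b$, $\ell\le\min(g,h)$ and $\mu_*>0$. Let $\rho$ be the positive root of*
$$\rho^2+(\mu_1-\mu_*)\rho=(1+\mu_1)(1-\mu_*).\tag{4.1}$$
*Then*
$$\lambda_{\min}=\rho^{\,d}e^{O(\sqrt d)},\qquad\operatorname{cond}(\mathcal L_0)=\Big(\frac{1+\mu_1}{\rho}\Big)^{d/2}e^{O(\sqrt d)}.$$
*The implied constants depend only on $\mu_1$ and $\mu_*$. In particular, they are independent of the dimensions and of the other correlations.*

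To prepare the proof, put $x=\mu_1$, $y=\mu_*$ and $\gamma=x/y\ge1$. Fix $\Omega$, and take $\nu_k=x$ on $\Omega$ and $\nu_k=y$ off $\Omega$. From now on, the subscripts $1$ and $2$ on $t,\xi,c$ denote their values on and off $\Omega$. Write $|\Omega|=2j_1$ and $\bar j=a-j_1$.

Identify functions on all subsets of $[d]$ with $(R^2)^{\otimes d}$. Let $E_1$ send the basis vector of a subset to the sum of those obtained by adding one element of $\Omega$. Let $F_1=E_1^T$, and let $H_1$ multiply the basis vector of $K$ by $|K\cap\Omega|-j_1$. Define $E_2,F_2,H_2$ in the same way for the complement of $\Omega$, with $\bar j$ in place of $j_1$. On subsets with $a$ elements, $H_2=-H_1$. Put
$$Q_i=\tfrac12(E_iF_i+F_iE_i)+H_i^2,\qquad D=(\gamma+\gamma^{-1})H_1^2-E_1F_2-F_1E_2 .$$

We use the following standard facts about the $sl_2$ Casimir operators $Q_i$. Each is a linear combination of permutations of its own set of positions, so it commutes with $G_w$. On $\mathcal F^\Omega$, $Q_1$ equals $j_1(j_1+1)$. The eigenvalues of $Q_2$ have the form $j_2(j_2+1)$ with $0\le j_2\le\bar j$, and $j_2=\bar j$ on functions symmetric in the complement of $\Omega$.

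By Lemma 2.2, $\mathcal F^\Omega$ has an orthonormal basis of common eigenvectors of $Q_2$ and all $G_w$. Let $f$ be one of them, with eigenvalues $j_2(j_2+1)$ and $R(w)$. Lemma 2.3 shows that $R>0$ on $[0,1]$. Set
$$\omega_i=j_i(j_i+1),\qquad\omega=\langle f,Df\rangle,\qquad\sigma=j_1\xi_1+\bar j\xi_2,\qquad\chi=\frac{\vartheta R}{R}+\sigma.$$

**Lemma 4.1.** *On $(0,1)$ we have $\chi\ge0$ and*
$$\vartheta\chi+\chi^2=W:=\omega_1c_1^2+\omega_2c_2^2-\omega c_1c_2.\tag{4.2}$$
*For every $\tau\ge\gamma$,*
$$W\ge(c_1-\tau c_2)(\omega_1c_1-\omega_2c_2/\tau).\tag{4.3}$$

*Proof.* Since $\alpha+\beta=2\sigma$, equation (2.3) gives
$$\vartheta\chi+\chi^2=\langle f,(T+\vartheta\sigma+\sigma^2-\alpha\beta)f\rangle .$$
With $E=c_1E_1+c_2E_2$, we have
$$T+\vartheta\sigma=\tfrac12(EE^T+E^TE)=c_1^2(Q_1-H_1^2)+c_2^2(Q_2-H_1^2)+c_1c_2(E_1F_2+F_1E_2),\tag{4.4}$$
and $\sigma^2-\alpha\beta=(\xi_1-\xi_2)^2H_1^2$. The identity
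$$c_1^2+c_2^2-(\xi_1-\xi_2)^2=(\gamma+\gamma^{-1})c_1c_2$$
now gives (4.2).

Both operators just computed are positive semidefinite, so $W\ge0$. The function $\psi=R(1-t_1^2)^{-j_1}(1-t_2^2)^{-\bar j}$ satisfies $\vartheta\psi=\chi\psi$ and $\vartheta^2\psi=W\psi\ge0$. Since $\vartheta\psi\to0$ as $w\to0$, we get $\chi\ge0$.

The right side of (4.4) remains positive semidefinite when $(c_1,c_2)$ is replaced by $(\tau^{1/2},\tau^{-1/2})$. As $\tau+\tau^{-1}\ge\gamma+\gamma^{-1}$, this gives $\omega\le\tau\omega_1+\omega_2/\tau$, which is (4.3). □

*Proof of Theorem 4.2.* We bound $\chi$ by comparison in (4.2), and then use
$$\log R(1)=\int_0^1(\chi-\sigma)\,\frac{dw}w.\tag{4.5}$$
The letter $M$ denotes positive constants depending only on $x,y$. By (2.2) and $y<1$,
$$c_2\le\min(c_1,M),\qquad0\le\vartheta c_2\le Mc_1,\qquad c_1^2\le\vartheta c_1\le c_1^2+\tfrac12c_1.\tag{4.6}$$
Also, $\int_0^1\sqrt{c_1}\,dw/w$ is finite, even when $x=1$.

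*Step 1: the number $\rho$.* By monotonicity, there is a unique $s\in(0,1)$ with
$$(1+x)\frac{1-sx}{1+sx}=(1-y)\frac{1+sy}{1-sy}.$$
Eliminating $s$ shows that the common value satisfies (4.1), so it equals $\rho$. Put $\varsigma(w)=-1$ for $w<s^2$ and $\varsigma(w)=1$ otherwise. Since $\pm c_i-\xi_i=2\vartheta\log(1\pm t_i)$,
$$\int_0^1(\varsigma c_1-\xi_1)\frac{dw}w=\int_0^1(-\varsigma c_2-\xi_2)\frac{dw}w=2\log\rho.\tag{4.7}$$
If we substitute $\sqrt{1-y^2}$ for $\rho$ in (4.1), the left side exceeds the right by $(x-y)(\sqrt{1-y^2}-1+y)\ge0$. Hence
$$-\int_0^1\xi_2\,\frac{dw}w=\log(1-y^2)\ge2\log\rho.\tag{4.8}$$

*Step 2: the lower bound.* Let $\Omega$ and the common eigenvector $f$ be arbitrary. If $j_1>0$, put $\tau=\max(\gamma,j_2/j_1)$ and $j_0=j_2/\tau\le j_1$. If $j_1=0$, put $j_0=0$. Set
$$q=j_1-j_0,\qquad\delta=\xi_1-\xi_2,\qquad\varphi_0=j_0c_1-j_2c_2,\qquad\varphi=|\varphi_0|+q\delta .$$
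We claim that
$$W\ge\varphi^2+j_1c_1^2-Mdc_1.\tag{4.9}$$
For $j_1=0$ this is clear, because $W=\omega_2c_2^2$. Otherwise $\varphi_0=j_0(c_1-\tau c_2)$, and the right side of (4.3) equals
$$\varphi_0^2+(2j_0q+q^2)\,c_1(c_1-\tau c_2)+(c_1-\tau c_2)(j_1c_1-j_0c_2).$$
The last term is at least $j_1c_1^2-Mdc_1$, since $\tau j_1\le\gamma d$. If $q=0$, this proves (4.9). If $q>0$, then $\tau=\gamma$ and $c_1-\gamma c_2=t_1\delta\ge0$. The middle term then equals
$$2q\varphi_0c_1+q^2\xi_1\delta\ \ge\ 2q\varphi_0\delta+q^2\delta^2,$$
and (4.9) follows again.

The function $\varphi$ is locally Lipschitz. By (2.2) and (4.6), $\vartheta\varphi\le j_1c_1^2+Mdc_1$ almost everywhere. Therefore
$$W\ge\varphi^2+\vartheta\varphi-\varepsilon^2,\qquad\varepsilon=\sqrt{Mdc_1},$$
for a suitable $M$. The function $\varepsilon$ is increasing, so wherever $\varphi>\varepsilon$,
$$\vartheta(\varphi-\varepsilon)+(\varphi-\varepsilon)^2\le\vartheta\varphi+\varphi^2-\varepsilon^2\le W.$$
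Near $w=0$ we have $\varphi-\varepsilon<0\le\chi$, since $\varphi=O(w^{1/2})$ and $\varepsilon$ is of order $w^{1/4}$. On any interval where $\varphi-\varepsilon>\chi$, the last inequality and (4.2) make $\varphi-\varepsilon-\chi$ decreasing. Consequently $\chi\ge\varphi-\varepsilon$ on $(0,1)$.

Using $|\varphi_0|\ge\varsigma\varphi_0$, we obtain
$$\chi-\sigma\ge j_0(\varsigma c_1-\xi_1)+j_2(-\varsigma c_2-\xi_2)-(q+\bar j-j_2)\xi_2-\varepsilon.$$
The three coefficients $j_0$, $j_2$ and $q+\bar j-j_2$ are nonnegative and sum to $d/2$. Thus (4.5), (4.7) and (4.8) give $\log R(1)\ge d\log\rho-M\sqrt d$. This holds for every $\Omega$ and every basis vector $f$. Hence
$$\lambda_{\min}\ge\Lambda(x,y)\ge\rho^de^{-M\sqrt d}.$$

*Step 3: the upper bound.* The ratio $c_2/c_1$ is nonincreasing in $w$. Let $\theta\in(0,1]$ be its value at $w=s^2$, so that $\varsigma(\theta c_1-c_2)\ge0$. Let $j_1$ be the largest multiple of $\frac12$ not exceeding $a\theta/(1+\theta)$, and put $j_2=\bar j=a-j_1$. Then
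$$j_1\le j_2,\qquad|j_1-\theta j_2|\le1.$$
Let $\mathbf i$ consist of $2j_1$ copies of $1$ and $2j_2$ copies of $\ell$, and let $\Omega=\{k:i_k=1\}$.

The derivative of $G_w$ at $w=0$ is $\lim_{w\to0}T/w$. By (4.4), on $\mathcal F_{\mathbf i}$ this is a scalar minus $xyD$. We may therefore choose the common eigenvector $f\in\mathcal F_{\mathbf i}$ so that $\omega$ is the largest eigenvalue of $D$ on that space.

Let $Q$ be the Casimir operator of all $d$ positions. Then
$$D\succeq2H_1^2-E_1F_2-F_1E_2=Q_1+Q_2-Q.$$
By the Clebsch–Gordan rule, the product of the representations of spins $j_1\le j_2$ contains spin $j_2-j_1$. This spin is an integer, so it has a vector of weight zero. Thus $Q$ has the eigenvalue $(j_2-j_1)(j_2-j_1+1)$ on $\mathcal F_{\mathbf i}$, and $\omega\ge2j_1(j_2+1)$. With $\varphi_0=j_1c_1-j_2c_2$, it follows that
$$W\le\varphi_0^2+j_1c_1^2+Mdc_1.$$

We also have $\vartheta|\varphi_0|\ge j_1c_1^2-Mdc_1$ almost everywhere. Where $\varphi_0>0$, this follows directly from (4.6). Where $\varphi_0\le0$, we have $j_1c_1\le j_2c_2\le Md$, so both $j_1c_1^2$ and $|\vartheta\varphi_0|$ are at most $Mdc_1$. Hence, for $\varepsilon=\sqrt{Mdc_1}$ with $M$ large enough,
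$$\vartheta(|\varphi_0|+\varepsilon)+(|\varphi_0|+\varepsilon)^2\ge W.$$
Near zero, $\chi=O(w)$ is smaller than $\varepsilon$. The comparison argument of Step 2, with the inequalities reversed, gives $\chi\le|\varphi_0|+\varepsilon$.

It remains to replace $|\varphi_0|$ by $\varsigma\varphi_0$. We have
$$\varphi_0=j_2(\theta c_1-c_2)+(j_1-\theta j_2)c_1,$$
so $|\varphi_0|\le c_1$ wherever $\varsigma\varphi_0<0$. At such points also $|\varphi_0|\le Md$: either $w<s^2$ and $c_1\le M$, or $\varphi_0<0$ and $|\varphi_0|\le j_2c_2$. Thus $|\varphi_0|\le\varsigma\varphi_0+M\sqrt{dc_1}$ everywhere.

Equations (4.5) and (4.7) now give $\log R(1)\le d\log\rho+M\sqrt d$. Since $R(1)$ is a nonzero eigenvalue of $\mathcal G$, this proves the estimate for $\lambda_{\min}$.

Finally, Theorem 4.1 and the Cauchy–Schwarz inequality give
$$\frac{(1+x)^d}{a+1}\le\lambda_{\max}\le(1+x)^d .$$
The estimate for $\operatorname{cond}(\mathcal L_0)=(\lambda_{\max}/\lambda_{\min})^{1/2}$ follows. □

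**Remark 4.1.** We do not claim that the error term $O(\sqrt d)$ is optimal. For $a<b$, Theorem 4.1 applies, but we have not determined the exact exponential rate.

## 5. A Numerical Algorithm for Solving Problem 1.1

Theorem 3.1 gives the following procedure.

**Algorithm for solving Problem 1.1**

1. Input $A$, $B$, $\mathcal C$ and $\mathcal X^*$.
2. Compute the GSVD of $(A,B^T)$ and form $\mathcal X_0$ by (3.1).
3. Compute the CCD of $(A^T,B)$ and form $\mathcal D=\mathcal L_0(\mathcal X_0-\mathcal X^*)$.
4. For each $\mathbf i$, compute $\mathcal Y_{\mathbf i}$ by (3.2).
5. Return $\widehat{\mathcal X}=\mathcal X^*+\binom da\mathcal L_0^*\mathcal Y$.

Let $N=\max(m,n,p)$ and fix $d$. Apart from the two matrix decompositions, the algorithm uses $O(1)$ mode products and $O(N^d)$ computations of bounded size. It therefore needs $O(N^{d+1})$ arithmetic operations.

**Example 1.** Let $a=b=2$ and
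$$A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad B^T=\begin{pmatrix}1&0&0\\0&1/2&\sqrt3/2\end{pmatrix}.$$
Then $\mathcal L=\mathcal L_0$, $\mu_1=1$ and $\mu_*=1/2$. Exact calculation gives the nine polynomials of Theorem 3.2:

| $\mathbf i$ | $R_f(w)$ | $R_f(1)$ |
|---|---|---|
| $(1,1,1,1)$ | $1+4w+w^2$ | $6$ |
| $(1,1,1,2)$ | $1+2w\pm(w+w^2/2)$ | $9/2,\ 3/2$ |
| $(1,1,2,2)$ | $1-w^2/4$ | $3/4$ |
| $(1,1,2,2)$ | $1+\frac{5\pm3\sqrt{17}}8w+w^2/4$ | $(15\pm3\sqrt{17})/8$ |
| $(1,2,2,2)$ | $1+w/2\pm(w+w^2/8)$ | $21/8,\ 3/8$ |
| $(2,2,2,2)$ | $1+w+w^2/16$ | $33/16$ |

Hence $\lambda_{\min}=(15-3\sqrt{17})/8\approx0.329$. The upper bound of Theorem 4.1 is $0.5625$, while $\rho=(\sqrt{17}-1)/4$ gives $\rho^4\approx0.372$. For the same matrices and $a=b\to\infty$, Theorem 4.2 yields
$$\operatorname{cond}(\mathcal L)^{1/a}\longrightarrow\frac{1+\sqrt{17}}2.$$
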